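# ROI Maximization in Adversarial Online Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much return on investment (ROI) can be secured when testing a sequence of innovations whose values follow no stationary law. Cesa-Bianchi, Cesari, Mansour, and Perchet showed how to learn the best ROI of a policy class from i.i.d. values, and left evolving distributions open. We show that convergence to the optimum then fails, and we compute the loss. If the optimal ROI lies in $[a,b]$, the best competitive ratio is the solution of $\alpha^\alpha=b/a$. This is exact for reward-per-cost bandits with a null action. In their testing model it is exact up to a factor $1+o(1)$ as $a\to0$. More generally, one integral inequality characterizes the achievable guarantees.

With no information on the $N$ values, our polynomial-time algorithm secures a fraction $(2-o(1))\ln\ln N/\ln N$ of the ROI of the best of *all* sequential tests, up to an additive $\widetilde O(N^{-1/2})$. The constant $2$ is optimal for this additive term, and the exponent $1/2$ is optimal for every subpolynomial ratio.

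## 1 Introduction

An experimentation program is judged by the value it creates per unit of testing effort. How long a test deserves to run therefore depends on what the other tests will yield. When proposals come from a fixed source, this can be estimated from the past. In this paper we ask what can be guaranteed when it cannot.

**A motivating example.** A company spends the first months of the year on subtle changes to a mature product. They are profitable, but only after long tests. If nothing better arrives, those tests were the only way to earn a return. If a new product later brings many easy wins, the samples already spent dilute them. The company has to choose its effort before it knows which kind of year it is having.

**The model.** We use the framework of Cesa-Bianchi, Cesari, Mansour, and Perchet [1]. In each of $N$ tasks, a learner draws noisy observations of a hidden value, stops when it wishes, and accepts or rejects. Its ROI is the total value accepted divided by the total number of observations.

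**Dropping the i.i.d. assumption.** For i.i.d. values and $K$ policies with nested durations, the algorithm of [1] approaches the best ROI at rate $\widetilde O(KN^{-1/3})$. Its authors pose the extension to distributions that change over time as an open problem. We allow the distributions to be arbitrary and to depend on earlier decisions. We also remove the policy class: the benchmark may use any stopping rule and any decision rule.

**A baseline strategy and performance profiles.** Suppose that the optimal ROI lies in $[a,b]$. One can charge a price $a$ for each observation and maximize profit. This secures an ROI of about $a$, hence a competitive ratio of $b/a$. To compare it with other strategies, we ask for which functions $f$ a learner can secure $f(v)$ whenever the optimum is $v$.

**Challenges.** The objective is not additive, and the right price is known only at the end. The reward of a test is never observed, and neither is the outcome of running it longer. Finally, the relevant tests last polynomially many steps in $N$, so a polynomial dependence on their duration or on their number would spoil the bound.

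**Main contributions.** For $\theta\ge1$, let $\alpha(\theta)\ge1$ solve $\alpha^\alpha=\theta$. Thus $\alpha(4)=2$, $\alpha(10^{10})=10$, and $\alpha(\theta)\sim\ln\theta/\ln\ln\theta$.

1. For adversarial reward-per-cost bandits with a null action, $f$ is attainable if and only if
$$\int_a^{f(v)}\frac{du}{u-f(u)}\le\ln\frac va\qquad\text{for all }v\in[a,b]\text{ with }f(v)\ge a.\tag{1}$$
In particular, the optimal competitive ratio is $\alpha(b/a)$ (Theorem 3).

2. In the testing model, one algorithm attains every such $f$ against all policies, with high probability and against adaptive environments (Theorem 4). Its benchmark may change policy over time. With no assumption on the values, it runs in polynomial time and achieves
$$\mathrm{ROI}\ \ge\ (2-o(1))\frac{\ln\ln N}{\ln N}\,\mathrm{OPT}-\widetilde O(N^{-1/2}).\tag{2}$$

3. We prove matching lower bounds inside the testing model (Theorem 6, Corollary 7, Proposition 14). They hold for independent, piecewise stationary values and a benchmark that uses a single policy.

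**Limitations.** The lower bound on the ratio in the testing model is asymptotic, and we have not optimized logarithmic factors in the additive terms. Observations are binary, as in the formal setting of [1]. We do not claim that our algorithm converges to the optimum on i.i.d. instances. It also needs to know $N$, but Proposition 15 shows that this is unavoidable.

## 2 Related Work

**Reward per unit of time.** The closest general result is due to Mannor and Shimkin [2]. They show that no-regret strategies need not exist in repeated games with variable stage duration, and they obtain weaker guarantees from approachability and calibration. Theorem 3 gives a necessary and sufficient condition for guarantees expressed in terms of the optimum, when there is a null action and a known horizon. Stochastic versions are studied in [3, 4], and Boursier et al. [4] suggest that their adversarial case may call for competitive analysis. Turning a ratio into a profit by means of a price goes back to Dinkelbach [5].

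**Online knapsacks.** Prices that rise with consumption, and lower bounds built from increasingly good offers, are classical in one-way trading and online knapsack [6, 7]. For small items with value densities in $[a,b]$, the optimal ratio there is $1+\ln(b/a)$. Prices derived from convex conjugates appear in allocation with production costs [8, 9], and performance profiles appear in [10]. Adversarial bandits with knapsacks combine prices with regret minimization and have logarithmic ratios [11, 12]. We borrow all of these ideas. Our problem has no budget and no given cost function: spending hurts because it dilutes later rewards. This leads to a different optimal ratio.

**Repeated testing and stopping.** Optimal experimentation under a fixed prior is studied in [13, 14], and estimating that prior from adaptive experiments is studied in [15]. Regret bounds for repeated prophet inequalities [16, 17] concern additive objectives and a fixed product distribution.

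**Tools.** The threshold form of Bayes sequential tests is due to Sobel [18]. Splitting regret over decision points follows [19, 20]. Our update combines specialists [21], multiplicative updates on excess gains [22], and weight injection in the spirit of [23]. Unbiased estimation by random truncation is as in [24], and estimating rewards by oversampling comes from [1].

## 3 Setting and Notation

In each task $n=1,\dots,N$:

1. the environment picks a distribution $\nu_n$ on $[-1,1]$, possibly depending on all earlier tasks, and draws a value $\mu_n\sim\nu_n$;
2. given $\mu_n$, the samples $X_{n,1},X_{n,2},\ldots\in\{-1,1\}$ are i.i.d. with mean $\mu_n$;
3. the learner reads the samples in order, stops after $d_n\ge1$ of them, and makes a decision $A_n\in\{0,1\}$.

The reward is $\mu_nA_n$ and the cost is $d_n$. The learner knows $N$ and may randomize, but it sees neither $\nu_n$ nor $\mu_n$. An instance is *oblivious* if the $\nu_n$ are fixed in advance. Point masses give arbitrary sequences of values. On oblivious instances we follow [1] and set
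$$\mathrm{ROI}=\mathbb E\Big[\sum_n\mu_nA_n\Big]\Big/\,\mathbb E\Big[\sum_nd_n\Big].$$
The *realized ROI* is the same ratio without expectations.

A *policy* $\pi$ consists of a stopping time $\tau\ge1$ and a decision based on the first $\tau$ samples. Its expected reward and cost under $\nu$ are $r_\nu(\pi)$ and $c_\nu(\pi)$, and we abbreviate the subscript $\nu_n$ to $n$. Policies and learners are required to have finite expected cost. The *null policy* draws one sample and rejects. Our benchmarks are
$$\mathrm{OPT}_S=\sup\frac{\sum_nr_n(\pi_n)}{\sum_nc_n(\pi_n)},$$
where the sequence $(\pi_n)$ is constant on each of at most $S$ blocks of consecutive tasks. So $\mathrm{OPT}=\mathrm{OPT}_1$ corresponds to the best fixed policy, and $\mathrm{OPT}_N$ to an oracle that adapts to every $\nu_n$. The *drift* is $V=\sum_{n<N}\mathrm{TV}(\nu_n,\nu_{n+1})$.

For $0<a<b$, a *profile* is a continuous nondecreasing function $f$ on $[a,b]$ with $0<f(v)<v$. It is *feasible* if (1) holds. For $f(v)=v/\alpha$ with $\alpha>1$, the inequality in (1) reads $\frac{\alpha}{\alpha-1}\ln\frac v{\alpha a}\le\ln\frac va$, that is, $v/a\le\alpha^\alpha$. Hence
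$$v\mapsto v/\alpha\ \text{ is feasible}\iff\alpha\ge\alpha(b/a).\tag{3}$$

## 4 Competing Against $K$ Actions (RAP)

We first isolate the difficulty caused by the ratio. Consider a bandit problem with $K\ge2$ actions and $N$ tasks. In each task, every action has a cost in $[1,D]$ and a reward in $[0,bD]$, all fixed in advance. A known null action always costs $1$ and pays $0$. The learner sees the reward and cost of the action it plays. We define ROI and $\mathrm{OPT}_S$ as above, with actions in place of policies.

**Raising the price.** Given a profile $f$, define for $s\in[a,b]$ and $x\ge1$
$$H(s)=a\exp\int_a^s\frac{du}{u-f(u)},\qquad\Psi(x)=\max_{s\in[a,b]}\big(sx-H(s)\big),$$
and let $\lambda(x)$ be the smallest maximizer. Feasibility says that $H(f(v))\le v$ whenever $f(v)\ge a$. For $f(v)=v/\alpha$, the price $\lambda(x)$ is $a\big((1-1/\alpha)x\big)^{\alpha-1}$ clipped to $[a,b]$.

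> **Algorithm 1: Rising Accounting Price (RAP).**
> *Input:* a profile $f$, the horizon $N$, an inner learner. Set $x_0=1$.
>
> For $n=1,\dots,N$:
> 1. Announce the price $\lambda_n=\lambda(x_{n-1})$.
> 2. The inner learner plays task $n$ and reports a *charge* $z_n\in[0,D]$. Its *profit* $P_n$ is its reward minus $\lambda_nz_n$.
> 3. Set $x_n=x_{n-1}+z_n/N$.

In the bandit problem, the charge is the cost minus one.

**Lemma 1.** *The prices are nondecreasing. If $f$ is feasible, then for every sequence of charges and every $v\in[a,b]$,*
$$\sum_n\lambda_nz_n\ \ge\ f(v)\Big(N+\sum_nz_n\Big)-vN\,\mathbb I\{\lambda_N\le v\}-bD.$$

*Proof.* The function $\Psi$ is convex with subgradient $\lambda$, so $\lambda$ is nondecreasing. Since $H(s)\ge s$ and $H(a)=a$, we have $\Psi(1)=0$. Therefore
$$N\Psi(x_N)\le\sum_n\lambda(x_n)z_n\le\sum_n\lambda_nz_n+D\sum_n\big(\lambda(x_n)-\lambda(x_{n-1})\big)\le\sum_n\lambda_nz_n+bD.$$
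As $Nx_N=N+\sum_nz_n$, it remains to bound $\Psi(x_N)$ from below.

We always have $\Psi(x_N)\ge f(v)x_N-v$. If $f(v)\ge a$, take $s=f(v)$ and use feasibility. Otherwise take $s=a$.

If $\lambda_N>v$, the maximizer $s=\lambda(x_N)$ exceeds $v\ge a$. The left derivative of the objective at $s$ is then nonnegative, so $x_N\ge H'(s)=H(s)/(s-f(s))$. This gives $\Psi(x_N)=sx_N-H(s)\ge f(s)x_N\ge f(v)x_N$. ∎

**Why no other strategy does better.** The following construction applies to both the bandit problem and the testing model. A *$\delta$-ladder* on $[a,b]$ has rates $a=s_1<\dots<s_m\le b$ and $m$ lists of tasks, called *phases*, with at most $\delta N$ tasks in total. For each $s\in[a,b]$ and $v\in\{0\}\cup[s,b]$, it has an oblivious instance $\mathcal I(s,v)$. This instance consists of the phases with $s_j\le s$, in order, followed by a *tail* that brings the number of tasks to $N$. We require:

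- **(L1)** On a task of phase $j$, every way of playing has expected reward at most $s_j$ times its expected cost. On a task of the tail, it has expected reward at most $v$.
- **(L2)** On $\mathcal I(s,v)$, $\mathrm{OPT}_1\ge(1-\delta)\max\{s,v\}$.

**Lemma 2.** *Fix a $\delta$-ladder and an infeasible profile $f$ on $[a,b]$. For every learner there are $u\in[a,b]$ and an instance of the ladder with*
$$(1-\delta)u\le\mathrm{OPT}_1\le\mathrm{OPT}_N\le u\qquad\text{and}\qquad\mathrm{ROI}\le\frac{f(u)}{1-\delta}.\tag{4}$$

*Proof.* On $\mathcal I(s,v)$ take $u=\max\{s,v\}$. The bounds on the benchmarks follow from (L1) and (L2).

Let $Ny_j$ be the learner's expected cost in phase $j$. It is the same in all instances containing that phase, because they coincide until the phase ends. Put
$$C(s)=1+\sum_{s_j\le s}y_j,\qquad R(s)=\sum_{s_j\le s}s_jy_j.$$
The tail costs at least $(1-\delta)N$, so (L1) gives $(1-\delta)\,\mathrm{ROI}\le(R(s)+v)/C(s)$ on $\mathcal I(s,v)$. If the lemma fails, then for all $a\le s\le v\le b$,
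$$R(s)\ge f(s)C(s)\qquad\text{and}\qquad R(s)+v\ge f(v)C(s).$$

The function $\Phi(s)=sC(s)-R(s)=s+\sum_jy_j(s-s_j)^+$ is continuous and piecewise linear. It has $\Phi(a)=a$, and $\Phi'=C$ away from the breakpoints. The first inequality says that $\Phi'(s)/\Phi(s)\ge1/(s-f(s))$, so $\Phi\ge H$. If $f(v)\ge a$, the second inequality at $s=f(v)$ says that $\Phi(f(v))\le v$. Hence $H(f(v))\le v$ and $f$ is feasible, a contradiction. ∎

Call $f$ *attainable* if, for all $K$ and $D$, there are learners with $\mathrm{ROI}\ge f(\mathrm{OPT})-o(1)$ as $N\to\infty$, uniformly over the bandit instances with $\mathrm{OPT}\in[a,b]$.

**Theorem 3.** *A profile is attainable if and only if it is feasible. In that case the error is $O\big(bD\sqrt{K\ln K/N}\big)$. In particular, the optimal competitive ratio is $\alpha(b/a)$.*

*Proof.* Let $f$ be feasible, and run RAP with Exp3.P applied to the profits. For gains in $[0,1]$ chosen by an adaptive adversary, Exp3.P has expected regret $O(\sqrt{KN\ln K})$ against the best action in hindsight [25, Section 3.2]. Our profits lie in $[-bD,bD]$.

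Let $v=\mathrm{OPT}$. At the constant price $v$, the optimal action has total profit $vN$. So its total profit is at least $vN$ when $\lambda_N\le v$. The null action has profit $0$. Hence $\sum_nP_n\ge vN\,\mathbb I\{\lambda_N\le v\}-\text{regret}$. Adding Lemma 1, the total reward is at least $f(v)$ times the total cost, minus the regret and $bD$. Take expectations and divide by the expected cost, which is at least $N$.

For the converse we build a ladder on an arbitrary interval $[a,b]$. Let $s_j=a(b/a)^{(j-1)/m}$. Phase $j$ has $\lfloor N/m^2\rfloor$ tasks, in which action $j$ costs $D=m^3$ and pays $s_jD$. In the tail, action $m+1$ costs $1$ and pays $v$. All other entries cost $1$ and pay $0$. Property (L1) is clear. For $N\ge m^2$, action $j$ has ratio at least $s_j/(1+2/m)$ when its phase is present, and action $m+1$ has ratio at least $(1-1/m)v$. So this is a $\delta$-ladder for large $m$.

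If $f$ is infeasible, then by continuity $f-\kappa$ is an infeasible profile on $[a+\kappa,b]$ for some $\kappa>0$. Apply Lemma 2 to it with $\delta$ small. For all $N\ge m^2$, every learner has an instance with $\mathrm{OPT}\in[a,b]$ and $\mathrm{ROI}\le f(\mathrm{OPT})-\kappa/2$. The last claim follows from (3). ∎

## 5 Competing Against All Policies (RAP-IS)

We now build an inner learner for the testing model. Fix $N\ge8$, $1/N\le a<b\le1$, and an accuracy $\eta\in[1/N,1]$. Let $\ell=\lceil8\ln N\rceil$.

**Looks.** The learner acts only at the times
$$t_1=1,\qquad t_{j+1}=1+\lfloor(1+\eta)t_j\rfloor.$$
We call $t_j$ *look $j$*. At price $\lambda$ the last look is $J(\lambda)=\min\{j:t_j\ge\ell^2\lambda^{-2/3}\}$. Put $J=J(a)$ and $D=t_J$.

Within a task, $Y_j$ is the sum of the first $t_j$ samples, and $\hat\mu_j$ is the average of the next $t_j$. The *band* $B_j$ is the set of possible values $y$ of $Y_j$ with $|y|\le\sqrt{\ell t_j}$. The moves reject, continue, and accept are written $-1$, $0$, and $1$.

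**A key observation.** Take a policy that continues while $Y_j$ lies between two thresholds. Its probability of reaching look $j$, given $Y_j=y$, does not depend on the hidden value and is unimodal in $y$. It is therefore a mixture of indicators of intervals, and the mixture is the same in every task. To compete with all such policies, it suffices to compete with the *specialists* $(j,I,e)$ that say "at look $j$, if $Y_j\in I$, play $e$". Here $j\le J$, $I$ is a nonempty interval of $B_j$, and $e\in\{-1,0,1\}$. There are at most $3(D+1)^3$ specialists.

> **Algorithm 2: Interval Specialists (IS).**
> *Initialization:* $q_j=\eta/(\ell t_j)$, $\gamma=\eta^2a/(864J\ell^7)$, and $W_1(j,I,e)=1$ for all specialists.
>
> In task $n$, given the price $\lambda_n$, let $J_n=J(\lambda_n)$.
> 1. For $y\in B_j$, let $p_j(e\mid y)$ be proportional to $\sum_{I\ni y}W_n(j,I,e)$. For $y\notin B_j$, let $p_j(\operatorname{sign}y\mid y)=1$.
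> 2. At looks $j=1,2,\dots$ draw $e\sim p_j(\cdot\mid Y_j)$, until $e\ne0$ or $j=J_n$. Set $\tau_n=t_j$, $A_n=\mathbb I\{e=1\}$, and $z_n=(\tau_n-1)/(1+\eta)$.
> 3. Draw $U_n$ uniformly from $[0,1]$ and set $Z_j=\mathbb I\{U_n\le q_j\}/q_j$. Let $\xi_n=\max\{2t_j:j\le J,\ Z_j>0\}$, with $\max\emptyset=0$. Read samples up to $d_n=\max\{\tau_n,\xi_n\}$, then announce $A_n$.
> 4. For $j=J_n,\dots,1$, compute $\bar Q_j=\sum_ep_j(e\mid Y_j)Q_j(e)$, where
> $$Q_j(-1)=0,\qquad Q_j(1)=Z_j\hat\mu_j,\qquad Q_j(0)=\bar Q_{j+1}-\frac{\lambda_n}{1+\eta}Z_j(t_{j+1}-t_j),$$
> except that $Q_{J_n}(0)=0$.
> 5. Let $g_n(j,I,e)=\mathbb I\{Y_j\in I\}\big(Q_j(e)-\bar Q_j\big)$ for $j\le J_n$, and $g_n(j,I,e)=0$ for $j>J_n$. Update every weight by $W_{n+1}=1+(1+\gamma g_n)W_n$.

If $Z_j=0$, then $Z_k=0$ and $Q_k\equiv0$ for all $k\ge j$. So steps 4 and 5 use only samples that were read. IS runs in time polynomial in $N$. We write RAP-IS for RAP with this inner learner, and set
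$$\Gamma=\frac{15J\ell}{\gamma}=O\Big(\frac{J^2\ell^8}{\eta^2a}\Big),\qquad\mathcal E_S=2\eta a+\frac{(S+1)\Gamma}{N}.$$
Appendix A shows that $J\le\min\{\ell/\eta,\,3\ell^2a^{-2/3}\}$.

**Theorem 4.** *Run RAP-IS with a feasible profile $f$ against any environment. With probability at least $1-3N^{-8}$, the following hold for all $S\le N$ and $v\in[a,b]$.*

1. *If $\mathrm{OPT}_S\ge v$, then*
$$\sum_n\mu_nA_n\ \ge\ \frac{f(v)}{1+4\eta}\sum_nd_n-N\mathcal E_S.$$
2. *If $\mathrm{OPT}_N\ge v$, the same holds with $\mathcal E_S+8\ell^2V/S$ in place of $\mathcal E_S$.*
3. *In all cases, $\sum_n\mu_nA_n\ge-N\mathcal E_1$.*

*Proof sketch.* The full proof is in Appendix A. At price $v$, every policy is nearly matched by a threshold policy that stops by look $J(v)$ (Lemma 8). The estimates in step 4 have second moment $\widetilde O(1/\eta)$, however long the tests are (Lemma 9). The regret against a threshold policy is a fixed nonnegative combination of regrets against specialists (Lemma 10), and these are small on every block of tasks (Lemma 11). Lemma 1 turns the resulting profit bound into an ROI bound. ∎

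Dividing by $\sum_nd_n\ge N$ bounds the realized ROI. On oblivious instances we may take expectations first. Since $d_n\le2D$, the failure event then adds at most $1/N$ to the error. The next statement thus holds for ROI on oblivious instances, and with high probability for the realized ROI in general.

**Corollary 5.** *With $f(v)=v/\alpha(b/a)$ and suitable parameters, RAP-IS runs in polynomial time and achieves each of the following.*

1. *For fixed $a,b,S$, whenever $\mathrm{OPT}_S\in[a,b]$,*
$$\mathrm{ROI}\ge\frac{\mathrm{OPT}_S}{\alpha(b/a)}-\widetilde O(N^{-1/3}).$$
2. *For given $S<N$, on every instance,*
$$\mathrm{ROI}\ge\frac{(1-o(1))\,\mathrm{OPT}_S}{\alpha(\sqrt{N/S})}-\widetilde O\big(\sqrt{S/N}\big).$$
3. *For given $V_0<N$ and $a=\max\{N^{-1/2},(V_0/N)^{1/3}\}$, whenever $V\le V_0$,*
$$\mathrm{ROI}\ge\frac{(1-o(1))\,\mathrm{OPT}_N}{\alpha(1/a)}-\widetilde O(a).$$

*Proof.* For part 1, take $\eta=N^{-1/3}$ and use $J\le3\ell^2a^{-2/3}$. For the others, take $b=1$ and $\eta=1/\ln N$, so that $\mathcal E_S=\widetilde O(a+S/(aN))$. Choose $a=\sqrt{S/N}$ in part 2 and $S=\lceil a^2N\rceil$ in part 3. If the benchmark is below $a$, use the last part of Theorem 4. ∎

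Part 2 with $S=1$ is (2).

## 6 Lower Bounds in the Testing Model

The ladder of Section 4 used one action per phase. A fixed testing policy has no such label to rely on, and a test designed for one phase may waste its samples in the others. Ladders exist nonetheless.

**Theorem 6.** *For every $\delta\in(0,1)$ there is $a_0>0$ with the following property. Let $a\le a_0$, let $a<b\le\exp\big(-\ln^{4/5}(1/a)\big)$, and let $N\ge1/a$. If $f$ is an infeasible profile on $[a,b]$, then every learner in the testing model has an oblivious instance satisfying (4) for some $u\in[a,b]$.*

*Proof.* Lemma 13 in Appendix B provides a $\delta$-ladder, and Lemma 2 applies. ∎

**Corollary 7.**

1. *As $a\to0$, uniformly over $b\in(a,1]$ and $N\ge1/a$, every learner has an oblivious instance with $a\le\mathrm{OPT}_1\le\mathrm{OPT}_N\le b$ and*
$$\mathrm{ROI}\le(1+o(1))\,\mathrm{OPT}_1/\alpha(b/a).$$
2. *Let $c\in(0,1]$. If $\mathrm{ROI}\ge\mathrm{OPT}_1/\alpha_N-N^{-c+o(1)}$ on all oblivious instances, then $\alpha_N\ge(c-o(1))\ln N/\ln\ln N$.*

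*Proof.* Fix $\delta$ and let $a$ be small. Put $a'=a/(1-\delta)$ and $b'=\min\{b,\exp(-\ln^{4/5}(1/a'))\}$. We use that $\alpha(k\theta)\le k\,\alpha(\theta)$ for $k\ge1$.

If $b\le a'$, then $\alpha(b/a)\le1/(1-\delta)$, and the instance $\mu_n\equiv a$ suffices. Otherwise apply Theorem 6 on $[a',b']$ to $f(v)=v/\alpha'$, with $\alpha'$ just below $\alpha(b'/a')$. If $b'=b$, then $\alpha(b'/a')\ge(1-\delta)\alpha(b/a)$. If $b'<b$, then $\ln(b'/a')\sim\ln(1/a)\sim\ln(b/a)$, so $\alpha(b'/a')\sim\alpha(b/a)$. As $\delta$ is arbitrary, part 1 follows.

For part 2, apply part 1 with $b=1$ and $a=N^{-c'}$, where $0<c'<c$. It gives $1/\alpha_N\le(1+o(1))/\alpha(N^{c'})+N^{c'-c+o(1)}$. Let $c'\uparrow c$. ∎

## 7 Conclusions and Open Problems

Without stationarity the optimal ROI cannot be reached, and condition (1) describes what can be reached instead. The loss comes from not knowing one number, the optimal ROI itself, since the ratio tends to $1$ as $b/a\to1$. Unobserved rewards and an unrestricted policy class affect only the vanishing terms.

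We leave open the exact ratio in the testing model when $a$ is not small. We also leave open the best trade-off between the adversarial ratio and the performance on i.i.d. instances.

## Appendix A: Technical Lemmas for Theorem 4

We first record some elementary bounds. We have $17\le\ell\le3N$, $e^{-\ell/2}\le N^{-4}$, and $2^\eta t_j\le t_{j+1}\le3t_j$. Also $t_{J-1}<\ell^2N^{2/3}\le2^{5\ell/8}$. It follows that
$$t_{J(\lambda)}\le3\ell^2\lambda^{-2/3},\qquad J\le\min\{\ell/\eta,D\},\qquad1+\ln D\le\ell,\qquad3(D+1)^3N^2\le e^{2\ell}.\tag{5}$$

Let $\mathbb E_n$ denote expectation given $\nu_n$ and all earlier tasks. The expected profit of a policy at price $\lambda$ is
$$G_\nu(\pi,\lambda)=r_\nu(\pi)-\frac{\lambda}{1+\eta}\big(c_\nu(\pi)-1\big).$$

A policy is *$v$-simple* if it acts only at looks $j\le J(v)$, where it plays $e_j(Y_j)$, and the maps $e_j$ satisfy three conditions:

- each $e_j$ is nondecreasing;
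- $e_j(y)=\operatorname{sign}y$ outside $B_j$;
- $e_{J(v)}$ never equals $0$.

The null policy is $v$-simple for every $v$, because $B_1=\{-1,1\}$.

**Lemma 8.** *For every $v\in[a,b]$, distribution $\nu$, and policy $\pi$, some $v$-simple policy $\pi'$ satisfies*
$$G_\nu(\pi',v)\ge r_\nu(\pi)-v\big(c_\nu(\pi)-1\big)-1/N.$$

*Proof.* **Step 1: move to the looks.** Delay the stopping of $\pi$ to the next look, keeping its decision. If $t_j<\tau\le t_{j+1}$, then $t_{j+1}-1\le(1+\eta)(\tau-1)$. So the delayed policy has profit at least $r_\nu(\pi)-v(c_\nu(\pi)-1)$. Forcing it to stop at a sufficiently late look $J'\ge J$ loses at most $N^{-3}$.

**Step 2: optimize.** Replace it by a policy that maximizes $G_\nu(\cdot,v)$ among those stopping at looks $1,\dots,J'$. We check that this policy can be chosen with nondecreasing moves $e_j(Y_j)$, as in [18].

Suppose first that $\nu$ has mass in $(-1,1)$. The posterior given $Y_j=y$ increases with $y$ in the likelihood ratio order. Hence its mean $m_j(y)$ is nondecreasing, and $Y_{j+1}$ is stochastically increasing in $y$. The optimal profit from look $j$ onward satisfies
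$$F_j(y)=\max\Big\{0,\ m_j(y),\ \mathbb E[F_{j+1}(Y_{j+1})\mid Y_j=y]-\tfrac v{1+\eta}(t_{j+1}-t_j)\Big\},$$
with the third term absent for $j=J'$. By backward induction, $F_j$ is nondecreasing. Since $m_j(Y_j)$ is a martingale, the same induction shows that $F_j-m_j$ is nonincreasing. Reject where $F_j=0$, otherwise accept where $F_j=m_j$, and otherwise continue. This rule is optimal and nondecreasing.

The claim extends to all $\nu$ by continuity, since there are finitely many policies with this horizon and their profits are linear in $\nu$.

**Step 3: bound the duration.** Let $\tau$ now be the duration of this optimal policy. The policy is at least as good as the variant that, instead of continuing at look $j$, stops and accepts if and only if $Y_j>0$. Given the value $\mu$, that decision has the wrong sign with probability at most $e^{-t_j\mu^2/2}$, and it then loses at most $|\mu|$. Splitting on whether $|\mu|\le\sqrt{\ell/t_j}$, we get
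$$\frac v2\,\mathbb E(\tau-t_j)^+\le\sqrt{\ell/t_j}\ \mathbb P(\tau>t_j)+N^{-4}.$$

Let $h=4\ell^{1/3}v^{-2/3}$ and $t\ge h$. Apply this at the last look $t_j\le t$, for which $t_j\ge h/3$ and $\{\tau>t_j\}=\{\tau>t\}$. The left side is at least $\frac{vh}2\mathbb P(\tau>t+h)$, so
$$\mathbb P(\tau>t+h)\le\tfrac12\mathbb P(\tau>t)+\tfrac12N^{-3}.$$
Since $\ell h\le\ell^2v^{-2/3}\le t_{J(v)}$, iterating gives $\mathbb P(\tau>t_{J(v)})\le2^{1-\ell}+N^{-3}\le2N^{-3}$.

**Step 4: simplify.** Play $\operatorname{sign}Y_j$ outside the bands, and replace the remaining moves $0$ at look $J(v)$ by $-1$. The result is $v$-simple and stops no later. Its reward is smaller only if $\tau>t_{J(v)}$, or if some $Y_j$ leaves its band on the side opposite to $\mu$. In these cases it is smaller by at most $1$. By Hoeffding's inequality, the second event has probability at most $Je^{-\ell/2}\le3N^{-2}$.

The total loss is at most $3N^{-3}+3N^{-2}\le1/N$. ∎

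**Lemma 9.** *For every task and specialist, $\gamma|g_n|\le1/2$ and $\mathbb E_n[g_n^2]\le\sigma^2:=144\ell^7/\eta$. Moreover, $\mathbb E_n\bar Q_1=\mathbb E_nP_n$.*

*Proof.* The first bound keeps the weights positive, so by induction the $p_j$ are probability distributions. Unrolling step 4, each of $Q_j(e)$ and $\bar Q_j$ has the form
$$\sum_{k=j}^{J_n}\theta_kZ_k\hat\mu_k-\frac{\lambda_n}{1+\eta}\sum_{k=j}^{J_n-1}\kappa_kZ_k(t_{k+1}-t_k).\tag{6}$$
Here $\theta_k$ and $\kappa_k$ are the probabilities, given the samples, that the corresponding run from look $j$ accepts at look $k$ or continues past it. They are functions of $Y_j,\dots,Y_k$, and $\sum_k\theta_k\le1$.

Given $\mu_n$, the three quantities $(\theta_k,\kappa_k)$, $Z_k$, and $\hat\mu_k$ are independent, and the last two have means $1$ and $\mu_n$. This proves $\mathbb E_n\bar Q_1=\mathbb E_nP_n$.

By (5), the absolute value of (6) is at most $(1+\lambda_nt_{J_n})/q_{J_n}\le12\ell^5a^{-2/3}/\eta$. This gives $\gamma|g_n|\le1/2$.

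For the second moment, condition on $\mu_n=\mu$, and note that $g_n=0$ unless $Y_j\in B_j$. By Jensen's inequality, the first sum in (6), restricted to this event, has second moment at most
$$\frac\ell\eta\sum_k(\mu^2t_k+1)\ \mathbb E\big[\theta_k\,\mathbb I\{Y_j\in B_j\}\big].$$
The terms with $\mu^2t_k\le12\ell$ contribute at most $13\ell^2/\eta$.

For any other $k$, put $k'=\max\{j,k-1\}$. Then $\theta_k\mathbb I\{Y_j\in B_j\}$ vanishes unless $Y_{k'}\in B_{k'}$. As $t_{k'}\ge t_k/3$, we have $|\mu|t_{k'}>2\sqrt{\ell t_{k'}}$, so this event has probability at most $e^{-\ell/2}$. These terms contribute at most $2DJe^{-\ell/2}\ell/\eta\le\ell^4/\eta$.

By Minkowski's inequality and (5), the second term of (6) has second moment at most
$$\lambda_n^2t_{J_n}^2/q_{J_n}=\lambda_n^2t_{J_n}^3\ell/\eta\le27\ell^7/\eta.$$
So, on $\{Y_j\in B_j\}$, both $Q_j(e)$ and $\bar Q_j$ have $L^2$ norm at most $6\sqrt{\ell^7/\eta}$. ∎

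**Lemma 10.** *For every $v$-simple $\pi$ there are coefficients $\phi_\pi(j,I,e)\ge0$, depending only on $\pi$ and summing to at most $3J$, such that whenever $\lambda_n\le v$,*
$$G_n(\pi,\lambda_n)-\mathbb E_nP_n=\sum_{(j,I,e)}\phi_\pi(j,I,e)\ \mathbb E_n\,g_n(j,I,e).$$

*Proof.* Let $\rho_j$ indicate that $\pi$ reaches look $j$ on the samples of task $n$. Since $J(v)\le J_n$, the recursion in step 4 telescopes:
$$\sum_j\rho_j\big(Q_j(e_j(Y_j))-\bar Q_j\big)=\sum_jZ_j\Big(\rho_j\mathbb I\{e_j(Y_j)=1\}\hat\mu_j-\rho_{j+1}\frac{\lambda_n(t_{j+1}-t_j)}{1+\eta}\Big)-\bar Q_1.\tag{7}$$
As in Lemma 9, the right side has expectation $G_n(\pi,\lambda_n)-\mathbb E_nP_n$. On the left, the terms with $Y_j\notin B_j$ vanish, because $\pi$ and the learner make the same move there.

Given $Y_j$, the order of the first $t_j$ samples is uniform and independent of $\mu_n$, of $U_n$, and of the later samples. The quantities $Q_j(e)-\bar Q_j$ do not depend on this order. Under the expectation we may therefore replace $\rho_j$ by $w_j(Y_j)$, where $w_j(y)$ is the fraction of strings of length $t_j$ and sum $y$ on which $\pi$ reaches look $j$.

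We claim that $w_j$ is unimodal, that is, nondecreasing and then nonincreasing. Among the strings of length $t$ with $k$ plus signs, let $\omega_t(k)$ be the fraction on which $\pi$ draws at least $t$ samples. Let $\omega_t^+(k)$ be the fraction on which it draws more than $t$. Then $\omega_1\equiv1$, and $\omega_t^+$ is $\omega_t$ times the indicator of an interval. Conditioning on the last sample gives
$$\omega_{t+1}(k)=\frac k{t+1}\,\omega_t^+(k-1)+\Big(1-\frac k{t+1}\Big)\omega_t^+(k).$$
This is the linear interpolation of $\omega_t^+$ at the point $kt/(t+1)$, which increases with $k$. Both operations preserve unimodality of nonnegative sequences, which proves the claim.

Hence each set $I_{j,e,u}=\{y\in B_j:e_j(y)=e,\ w_j(y)>u\}$ is an interval. The expectation of the left side of (7) equals
$$\sum_{j,e}\int_0^1\mathbb E_n\,g_n(j,I_{j,e,u},e)\,du,$$
where empty intervals contribute zero. This is the required combination. ∎

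**Lemma 11.** *With probability at least $1-e^{-\ell}$, for every $v\in[a,b]$, every $v$-simple $\pi$, and every block $\mathcal T$ of consecutive tasks on which $\lambda_n\le v$,*
$$\sum_{n\in\mathcal T}\mathbb E_nP_n\ \ge\ \sum_{n\in\mathcal T}G_n(\pi,v)-\Gamma-\eta a|\mathcal T|.$$

*Proof.* The choice of $p_j$ gives $\sum_{I,e}W_n(j,I,e)g_n(j,I,e)=0$. So the total weight after task $n$ is $n+1$ times the number of specialists, which is at most $e^{2\ell}$ by (5). Every weight is at least $1$ and satisfies $W_{n+1}\ge(1+\gamma g_n)W_n$. Hence $\prod_{n\in\mathcal T}(1+\gamma g_n)\le e^{2\ell}$ for every specialist and block.

For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. By Lemma 9, for a fixed specialist and block,
$$\mathbb E\prod_{n\in\mathcal T}\frac{\exp(\gamma\,\mathbb E_ng_n-2\gamma^2\sigma^2)}{1+\gamma g_n}\le1.$$
There are at most $e^{2\ell}$ such pairs. By Markov's inequality, with probability at least $1-e^{-\ell}$ all these products are at most $e^{3\ell}$. On this event,
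$$\sum_{n\in\mathcal T}\mathbb E_ng_n\le5\ell/\gamma+2\gamma\sigma^2|\mathcal T|.$$
Now apply Lemma 10, using $6J\gamma\sigma^2=\eta a$ and $G_n(\pi,\lambda_n)\ge G_n(\pi,v)$. ∎

**Proof of Theorem 4.** By (5), each $P_n$ lies in $[-1-3\ell^2,1]$, an interval of length at most $4\ell^2$. The Azuma–Hoeffding inequality gives, with probability at least $1-e^{-\ell}$,
$$\sum_n(\mathbb E_nP_n-P_n)\le\sqrt{8\ell^5N}\le\eta aN+\frac{2\ell^5}{\eta a}.\tag{8}$$

The $\xi_n$ are i.i.d. in $[0,2D]$. With $t_0=0$, their mean is $2\sum_j(t_j-t_{j-1})q_j\le2\eta(1+\ln D)/\ell\le2\eta$. So $\mathbb E\,e^{\xi_n/(2D)}\le e^{2\eta/D}$, and $\sum_n\xi_n\le4\eta N+2D\ell$ with probability at least $1-e^{-\ell}$. In that case
$$\sum_nd_n\le(1+4\eta)\Big(N+\sum_nz_n\Big)+2D\ell.\tag{9}$$
Assume (8), (9), and the event of Lemma 11. Together they have probability at least $1-3N^{-8}$.

Lemma 11 for the null policy, with $v=b$, gives $\sum_n\mathbb E_nP_n\ge-\Gamma-\eta aN$. Since rewards are at least profits, part 3 follows from (8).

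Suppose that $\mathrm{OPT}_S\ge v$. A sequence of policies with ratio at least $v/2$ has total cost at most $2N/v$. So some sequence with at most $S$ blocks has $\sum_n\big(r_n(\pi_n)-vc_n(\pi_n)\big)\ge-1$. Apply Lemma 8 on each block to the average of its distributions. We obtain $v$-simple policies, constant on the blocks, with
$$\sum_nG_n(\pi_n',v)\ge vN-2.\tag{10}$$
If $\lambda_N\le v$, apply Lemma 11 on each block. Otherwise use the null policy. In both cases,
$$\sum_n\mathbb E_nP_n\ge vN\,\mathbb I\{\lambda_N\le v\}-2-S\Gamma-\eta aN.$$
The total reward is $\sum_nP_n+\sum_n\lambda_nz_n$. By (8) and Lemma 1, it is at least
$$f(v)\Big(N+\sum_nz_n\Big)-S\Gamma-2\eta aN-\frac{2\ell^5}{\eta a}-D-2.$$
Part 1 follows from (9), because $2\ell^5/(\eta a)+D+2+2D\ell\le\Gamma$.

If only $\mathrm{OPT}_N\ge v$, then (10) holds with one policy per task. Cut the tasks into at most $S$ blocks of length at most $2N/S$. Throughout each block, use the policy $\pi'_m$ of the task $m$ that maximizes $G_m(\pi'_m,v)$ in that block. The profit of a $v$-simple policy at price $v$ has range at most $4\ell^2$. So each task loses at most $4\ell^2$ times the drift within its block, and (10) decreases by at most $8\ell^2VN/S$. The rest of the argument is unchanged, which proves part 2. ∎

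## Appendix B: Technical Lemmas for Theorem 6

We use two standard facts. The KL divergence between samples of means $\varepsilon$ and $-\varepsilon$ is $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}$ in either direction. Also, KL divergence dominates $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$, so every $[0,1]$-valued statistic $F$ satisfies
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\big(\sqrt{\mathbb EF}-\sqrt{\mathbb E'F}\big)^2.\tag{11}$$

The *$k$-streak policy* rejects at the first sample equal to $-1$, and accepts if the first $k$ samples all equal $1$. For $p\in(0,1/2)$ and $\varepsilon\in(0,1)$, let $\nu_{p,\varepsilon}$ put mass $p$ on $\varepsilon$ and mass $1-p$ on $-\varepsilon$.

**Lemma 12.** *Under $\nu_{p,\varepsilon}$, every randomized policy has expected reward at most $s(p,\varepsilon)$ times its expected cost, where*
$$s(p,\varepsilon)=\frac{p\,\varepsilon^2}{1-2p}\ln\frac{1+\varepsilon}{1-\varepsilon}.$$

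*Proof.* Let $y$ and $x$ be the acceptance probabilities under the values $\varepsilon$ and $-\varepsilon$, and let $t=p/(1-p)$. From $2\sqrt{xy}\le ty+x/t$ we get $(1-t)(y-x/t)\le(\sqrt y-\sqrt x)^2$. By (11) and Wald's identity, the expected reward is
$$\varepsilon p\,(y-x/t)\le\frac{\varepsilon p}{1-t}\ \varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\ \mathbb E_{-\varepsilon}\tau=s(p,\varepsilon)\,(1-p)\,\mathbb E_{-\varepsilon}\tau.$$
The expected cost is at least $(1-p)\mathbb E_{-\varepsilon}\tau$. ∎

**Lemma 13.** *Under the assumptions of Theorem 6, the testing model has a $\delta$-ladder on $[a,b]$.*

*Proof.* All $o(1)$ terms refer to $a\to0$ and are uniform in the other parameters.

**Construction.** Put
$$L=\lceil\ln(1/a)\rceil,\qquad k=\lceil L^{3/4}\rceil,\qquad m=k^2,\qquad M=L^4,\qquad s_j=a(b/a)^{(j-1)/m}.$$
Arrange the $m$ phases in a $k\times k$ array, row by row. If phase $j$ is in row $i$ and column $i'$, set
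$$w_j=M^{i-k-1},\qquad\varepsilon_j=M^{-k-i'}.$$
Every earlier phase $j'$ then has either $w_{j'}\le w_j/M$, or $w_{j'}=w_j$ and $\varepsilon_{j'}\ge M\varepsilon_j$. In words, it is either much shorter or much quicker to reject. Also $\varepsilon_j\le w_j/M$.

Phase $j$ has $\lfloor w_jN\rfloor$ tasks with distribution $\nu_{p_j,\varepsilon_j}$, where $p_j$ solves $s(p_j,\varepsilon_j)=s_j$. In the tail of $\mathcal I(s,v)$, the value is $1$ with probability $v$ and $-1$ otherwise. The phases occupy a fraction at most $m/M=o(1)$ of the tasks. Property (L1) follows from Lemma 12.

Since $M^k=e^{o(L^{4/5})}$, the assumptions on $N$ and $b$ give
$$\lfloor w_jN\rfloor=(1-o(1))w_jN,\qquad p_j\le bM^{6k}\le1/M,\qquad s_j=(2+o(1))p_j\varepsilon_j^3.$$

**Property (L2) for $v\ge s$.** Use the $4L$-streak policy. Its expected cost is at most $1+4Lv=1+o(1)$ in the tail, and at most $3$ in the phases. It accepts every value $1$, and it accepts a negative value with probability at most $2^{-4L}\le a^2=o(v)$. Its ROI is therefore at least $(1-o(1))v$.

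**Property (L2) for $v=0$.** Let $j$ be the last phase present, so that $s_j\ge se^{-L/m}=(1-o(1))s$. Define the integers
$$h=\frac1{L\varepsilon_j},\qquad\beta=\frac h{\varepsilon_j},\qquad T=\frac{32L}{\varepsilon_j^2}=32L^2\beta.$$
Consider the policy that rejects as soon as the running sum hits $-h$. If this has not happened by time $T$, it stops, and it accepts if and only if the sum is at least $\varepsilon_jT/2$.

Its duration is always at most $T$. On a value $u<0$, Wald's identity bounds its expected duration by $h/|u|$. Its total expected cost, divided by $N$, thus has the following contributions:

- phase $j$ gives at most $w_j(\beta+p_jT)\le w_j\beta(1+32L^2/M)$;
- an earlier phase $j'$ in the same row gives at most $w_j(h/\varepsilon_{j'}+p_{j'}T)\le33L^2w_j\beta/M$;
- a phase $j'$ in an earlier row gives at most $w_{j'}T\le32L^2w_j\beta/M$;
- the tail gives at most $h=\varepsilon_j\beta\le w_j\beta/M$.

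As $mL^2/M=o(1)$, their sum is at most $(1+o(1))w_j\beta$.

By Hoeffding's inequality, a negative value is accepted with probability at most $e^{-\varepsilon_j^2T/8}=e^{-4L}$. On the value $\varepsilon_j$, the running sum ever hits $-h$ with probability $\big(\frac{1-\varepsilon_j}{1+\varepsilon_j}\big)^h\le e^{-2/L}$. So this value is accepted with probability at least $1-e^{-2/L}-e^{-4L}=(2-o(1))/L$. The total expected reward, divided by $N$, is therefore at least
$$(2-o(1))\frac{w_jp_j\varepsilon_j}L-e^{-4L}=(1-o(1))\,w_j\beta s_j.$$
The last step uses $w_j\beta\ge1$ and $s_j\ge e^{-L}$. The policy has ROI at least $(1-o(1))s$, as required. ∎

## Appendix C: Two Impossibility Results

The additive term in (2) is optimal up to logarithmic factors, even for i.i.d. values.

**Proposition 14.** *Let $\alpha\ge1$ and $\varepsilon>0$. If a learner has $\mathrm{ROI}\ge\mathrm{OPT}/\alpha-\varepsilon$ on all i.i.d. instances, then $\varepsilon\ge\frac1{240}\alpha^{-5/2}N^{-1/2}$.*

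*Proof.* Let $p=6\alpha\varepsilon$ and $u=8\alpha p=48\alpha^2\varepsilon$. If $u>1/2$, the claim is immediate. Otherwise let $\nu^\pm$ put mass $p$ on $1$ and mass $1-p$ on $\pm u$. Let $F$ be the number of accepted tasks with $\mu_n\ne1$, divided by $N$.

Under $\nu^-$, the $\lceil\log_2(16\alpha)\rceil$-streak policy has expected reward at least $p/2$ and expected cost at most $2+16\alpha p\le3$. So $\mathrm{OPT}\ge\alpha\varepsilon$, and the learner's expected reward must be nonnegative. This forces $\mathbb E^-F\le p/u=1/(8\alpha)$.

Under $\nu^+$ we have $\mathrm{OPT}\ge u$. Let $CN$ be the learner's expected cost, so that $C\ge1$. The guarantee gives $p+u\,\mathbb E^+F\ge(u/\alpha-\varepsilon)C$. Hence $\mathbb E^+F\ge C/(2\alpha)\ge4\,\mathbb E^-F$.

Consider the joint law of the learner's transcript and the indicators $\mathbb I\{\mu_n=1\}$. The chain rule gives $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le3u^2CN$. By (11), this divergence is at least $\mathbb E^+F/4\ge C/(8\alpha)$. So $u\ge(24\alpha N)^{-1/2}$, which gives the claim. ∎

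Without knowledge of $N$, the competitive ratio on $[a,1]$ jumps from sublogarithmic in $1/a$ to $\Omega(a^{-1/3})$.

**Proposition 15.** *Consider a learner that is not told $N$. For all integers $n\ge1$ and $1/\varepsilon\ge2$, there is an oblivious instance with $N\ge n$, $\mathrm{OPT}\ge\varepsilon^3/100$, and $\mathrm{ROI}\le200\,\varepsilon\,\mathrm{OPT}$.*

*Proof.* Start with $n$ tasks from $\nu_{1/4,\varepsilon}$, and let $xn$ be the learner's expected cost on them. By Lemma 12, it earns at most $2\varepsilon^3xn$ there.

If $x>1/\varepsilon$, append $n$ tasks of value $1$. Accepting everything shows that $\mathrm{OPT}\ge1/4$, while $\mathrm{ROI}\le2\varepsilon^3+1/x\le2\varepsilon$.

If $x\le1/\varepsilon$, append $n/\varepsilon^2$ tasks of value $-1$, so that $\mathrm{ROI}\le2\varepsilon^4$. Consider the policy that rejects if the first sample is $-1$. Otherwise it draws $8/\varepsilon^2$ more samples and accepts if their sum is positive. Its total expected cost is at most $10n/\varepsilon^2$. Its total expected reward is at least $n\varepsilon\big(\frac18(1-e^{-4})-\frac38e^{-4}\big)\ge n\varepsilon/10$. So $\mathrm{OPT}\ge\varepsilon^3/100$. ∎
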